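\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Lev}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Complexity of Local Solutions in $\ell_1/\ell_2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For affine-constrained $\ell_1/\ell_2$ minimization, finding a global
minimizer is NP-hard, whereas local minimality of a given point can be
tested in polynomial time. This paper determines the complexity of
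finding a local solution, which is the goal of existing algorithms.
Deciding whether a local minimizer exists is strongly NP-complete.
Under the usual condition that keeps the initial sublevel set bounded,
computing any local minimizer is PLS-complete, and so is computing a
critical point in that set. The PLS-hardness persists when a constant
relative $\ell_1$ error is allowed and the matrix has the restricted
isometry property of order $n^{0.99}$. Without any complexity assumption,
there are instances of the same kind on which every descent path to a
critical point is exponentially long. The standard linearization schemes
therefore need exponentially many iterations, despite their local
convergence guarantees. The proofs embed an arbitrary box-constrained
quadratic program in a nearly flat valley of the ratio. They also show
that finding a local maximizer of the Euclidean norm over a polytope is
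PLS-complete.
\end{abstract}

\section{Introduction}

The ratio of the $\ell_1$ and $\ell_2$ norms is a scale-invariant and
parameter-free measure of sparsity, and it often outperforms the
$\ell_1$ norm in recovery experiments \cite{YEX,RWDL}. For
$A\in\R^{m\times n}$ and $b\in\R^m\setminus\{0\}$, the corresponding
recovery model is
\begin{equation}\label{Eq_ratio}
 \min_{x\in\Delta}\ \Phi(x):=\frac{\norm{x}_1}{\norm{x}_2},
 \qquad \Delta:=\{x\in\R^n:Ax=b\}.
\end{equation}
Sufficient conditions for a sparse signal to be a local or global
minimizer are given in \cite{RWDL,XNTW,YH}. Liu and Lin \cite{LL} obtain
exact characterizations. They prove that every local minimizer is sharp
and tilt stable, and that local minimality of a given point can be
decided by at most $2n$ linear programs.

Much less is known about the cost of finding these points. Tao, Zhang
and Zhao \cite{TZZ} prove that global minimization is strongly NP-hard.
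This does not address the existing algorithms, which are local. The
schemes of Wang et al.~\cite{WYRL}, for example, start at a point
$x^0\in\Delta$ and seek a critical point in the sublevel set
\[
 \Lev:=\{x\in\Delta:\Phi(x)\le\Phi(x^0)\}.
\]
This set is bounded under the usual condition
\begin{equation}\label{Eq_bounded}
 \Phi(d)>\Phi(x^0)\qquad\text{for every nonzero }d\in\ker(A).
\end{equation}
Zeng, Yu and Pong \cite{ZYP} prove local linear convergence of the
proximal scheme when its iterates are bounded. For the $\ell_p^p$
penalty with $0<p<1$, global minimization is also NP-hard, but a local
minimizer can be found in polynomial time \cite{GJY}. Sharpness, fast
local convergence and the test of \cite{LL} all suggest that the same
could hold for the ratio.

The natural complexity class for this question is PLS \cite{JPY}, the
class of local search problems in which one improving step takes
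polynomial time. A polynomial-time algorithm for a PLS-complete problem
would solve all of them. For quadratic programming, the corresponding
question was posed by Pardalos and Vavasis \cite{PV}. Ahmadi and Zhang
\cite{AZ} prove that finding a local minimizer of a quadratic function
over a polytope is NP-hard. In that setting even recognition is hard.
Fearnley et al.~\cite{FGHS2} prove that finding a KKT point over a box is
complete for the subclass $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$.
PLS-completeness is known for approximate stationary points of general
smooth functions on unbounded domains \cite{HZ} and for their constrained
second-order stationary points \cite{KPP}. In all these reductions the
objective function encodes the instance. In \eqref{Eq_ratio} the
objective is fixed, there are no inequality constraints, and only an
affine space can be chosen.

The contributions are as follows. First, under \eqref{Eq_bounded},
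finding any local minimizer of \eqref{Eq_ratio} is PLS-complete
(Theorem~\ref{Th_local}). Without \eqref{Eq_bounded}, deciding whether a
local minimizer exists is strongly NP-complete (Theorem~\ref{Th_exist}).
Second, finding a critical point in $\Lev$ is also PLS-complete
(Theorem~\ref{Th_critical}). Both PLS-hardness results hold when the
output $\hat x$ need only satisfy $\norm{\hat x-x}_1\le c_0\norm x_1$ for
some solution $x$, where $c_0>0$ is an absolute constant. They hold for
matrices that have the restricted isometry property and satisfy the
uniform recovery condition of \cite{LL} at order $n^{0.99}$. Third, on
explicit instances of this kind, every descent path to a critical point
is exponentially long (Theorem~\ref{Th_path}). This gives an
unconditional exponential lower bound for the schemes of \cite{WYRL}.
Finally, local minimization of a strictly concave quadratic function over
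a polytope is PLS-complete (Corollary~\ref{Cor_concave}), which answers
the question of \cite{PV} for that class.

The main tool is an embedding theorem, which reproduces any
box-constrained quadratic program along a long and nearly flat valley of
$\Phi$. Three known devices are used. The polyhedral approximation of a
parabola by repeated folding comes from \cite{BN,Yar,BHH}. Circuits are
evaluated through geometrically decreasing weights, as in
\cite{Kre,FGHS2}. The planar set in Section~\ref{Sec_critical} is a
simplified form of the labyrinth in \cite{FGHS1}.

Section~\ref{Sec_geometry} proves the embedding theorem.
Section~\ref{Sec_local} treats local minimizers, and
Section~\ref{Sec_critical} treats critical points and descent methods.

\section{Valley Geometry of the Ratio Objective}\label{Sec_geometry}

All data are rational and encoded in binary. Write $t_+=\max\{t,0\}$ and
$\nu(y)=\sum_i(-y_i)_+$, so that $\norm y_1=\sum_iy_i+2\nu(y)$. A point
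of an affine space is \emph{basic} if no other point of the space
vanishes outside its support. A \emph{critical point} of \eqref{Eq_ratio}
is a zero of the limiting subdifferential of $\Phi$ plus the indicator
function of $\Delta$. The following facts are contained in
\cite[Sections 2.1 and 3.1]{LL}, where (iii) is credited to Tao and Zhang.

\begin{lemma}\label{Lem_known}
Let $x\in\Delta$ and $\gamma=\norm x_1/\norm x_2^2$. The one-sided
directional derivatives satisfy
\begin{equation}\label{Eq_derivative}
 \norm x_2\,\Phi'(x;d)=\norm{\cdot}_1'(x;d)-\gamma\ip xd .
\end{equation}
\begin{itemize}
\item[(i)] The point $x$ is critical if and only if $\Phi'(x;d)\ge0$ for
all $d\in\ker(A)$.
\item[(ii)] It is a local minimizer if and only if $\Phi'(x;d)>0$ for all
nonzero $d\in\ker(A)$. This can be tested in polynomial time.
\item[(iii)] Every local minimizer is a basic point of $\Delta$.
\end{itemize}
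\end{lemma}

The auxiliary problems below are maximization problems. A point of a
polytope is \emph{stationary} for a smooth function $F$ if no feasible
direction has positive derivative. A point $u\in[0,1]^N$ is
\emph{$\eps$-stationary} for $F$ if
\[
 u_j<1\ \Longrightarrow\ \partial_jF(u)\le\eps,
 \qquad
 u_j>0\ \Longrightarrow\ \partial_jF(u)\ge-\eps .
\]
For a quadratic polynomial $F$, a proper subset $B$ of $\{1,\ldots,N\}$
is \emph{independent} if $F$ contains no monomial $u_iu_j$ with
$i,j\in B$, the case $i=j$ included.

\subsection{A Nearly Flat Valley of the Euclidean Norm}

Fix an integer $D\ge1$, and let $h$ be the piecewise linear interpolant
of $t^2$ on $[0,1]$ at the multiples of $2^{-D}$. It is strictly
increasing, and
\begin{equation}\label{Eq_h}
 t\mapsto h(t)-t^2\quad\text{is $2^{-D}$-Lipschitz with values in }[0,4^{-D}].
\end{equation}
Put $\tau_i(t)=\min\{t,2^{1-i}-t\}$. A \emph{chain} is a vector
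$g=(g_0,\ldots,g_D)$ with $0\le g_i\le\tau_i(g_{i-1})$ for $1\le i\le D$.
Chains form a polytope on which $0\le g_i\le2^{-i}$. A chain is
\emph{tight after $i$} if $g_l=\tau_l(g_{l-1})$ for all $l>i$, and
\emph{tight} if it is tight after $0$. The next lemma shows that the
linear forms
\[
 H_i(g):=2^{-i}g_i-\sum_{l>i}2^{-l}g_l
\]
imitate the squares $g_i^2$.

\begin{lemma}\label{Lem_chain}
Every chain satisfies $H_i(g)\ge h(g_i)$, with equality if and only if it
is tight after $i$. Suppose that $g$ is tight after some $i\ge1$ and that
$g_i<\tau_i(g_{i-1})$. If $g_i$ increases at unit speed while $g$ is kept
tight after $i$, then each $H_l$ with $l<i$ decreases at rate at least
$2^{-D}$.
\end{lemma}
\begin{proof}
For $1\le i\le D$, the function $k_i(t)=h(t)-2^{1-i}t$ interpolates a
parabola whose vertex is the grid point $2^{-i}$. Hence
$k_i(\tau_i(t))=k_i(t)$ on $[0,2^{1-i}]$, and $k_i$ has slope at most
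$-2^{-D}$ on $[0,2^{-i}]$. Clearly $H_D(g)=h(g_D)$. If the first
assertion holds for $i$, then
\[
 H_{i-1}(g)-2^{1-i}g_{i-1}=H_i(g)-2^{1-i}g_i
 \ge k_i(g_i)\ge k_i(\tau_i(g_{i-1}))=k_i(g_{i-1}).
\]
This proves it for $i-1$, including the equality case. For $l<i$, the
variables $g_i,\ldots,g_D$ enter $H_l$ only through the summand
$H_i(g)-2^{1-i}g_i$, which equals $k_i(g_i)$ during the motion.
\end{proof}

The next proposition uses chains to cancel the curvature of the Euclidean
norm almost exactly. What remains is a prescribed quadratic function,
which need not be convex. Variables in an independent set receive no
chain, and this forces them to be binary at local maximizers.

\begin{proposition}\label{Prop_polytope}
There is an absolute constant $C_0$ with the following property. Let $F$
be a quadratic polynomial in $N$ variables, $B$ an independent set,
$\eps\in(0,1)$, and $u^0\in[0,1]^N$. In polynomial time one can construct
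an affine space $Y\subseteq\{y\in\R^q:\sum_iy_i=1\}$, a linear map $U$
that sends $P:=Y\cap\R^q_+$ onto $[0,1]^N$, a point $y^0\in P$ with
$Uy^0=u^0$, and an integer $L\ge3$ with $L=O(q^2)$, such that:
\begin{itemize}
\item[(i)] $\sum_{j\notin B}|(Uy)_j|\le C_0N\norm y_1$ for all $y\in\R^q$.
\item[(ii)] If $y\in P$ and $\norm y_2\ge\norm{y^0}_2$, then
$F(Uy)\ge F(u^0)-\eps$.
\item[(iii)] If $y$ is stationary for $\norm\cdot_2^2$ on $P$, then $Uy$
is $\eps$-stationary for $F$. If $y$ is a local maximizer, then also
$(Uy)_j\in\{0,1\}$ for $j\in B$.
\item[(iv)] For every $y\in Y$ there is $\bar y\in P$ such that
$\norm{\bar y-y}_\infty\le L\nu(y)$ and $U\bar y$ is the projection of
$Uy$ onto $[0,1]^N$.
\item[(v)] Every basic point of $Y$ satisfies $\norm y_1\le L$.
\end{itemize}
\end{proposition}
\begin{proof}
Up to a constant, $F(u)=\sum_{i\le j}f_{ij}u_iu_j+\sum_jf_ju_j$. After
dividing $F$ and $\eps$ by the same number, assume that the absolute
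values of the coefficients sum to at most one. Set $\delta=\eps/(10N)$
and $\kappa=\delta^4$. Let $D$ be the least integer with
$2^{-D}\le\kappa\eps/(12N)$. Put $w_0=1$ and $w_i=\frac14(\frac34)^i$ for
$i\ge1$.

\emph{Construction.}
Each variable has a \emph{range} and a \emph{weight}. For $j\notin B$,
introduce variables $g^j_0,\ldots,g^j_D$, where $g^j_i$ has range $2^{-i}$
and weight $w_i$, and write $v_j=g^j_0$ and $r_j=1$. For $j\in B$,
introduce one variable $v_j$ with range $r_j=\delta^2$ and weight
$\delta$. In both cases put $u_j=v_j/r_j$. For $i<j$, let $s_{ij}$ be the
sign of $f_{ij}$, and choose a rational $a_{ij}\ge0$ with
\[
 |f_{ij}|-\delta^2\le 4a_{ij}^2r_ir_j/\kappa\le|f_{ij}|.
\]
Independence of $B$ gives $r_ir_j\ge\delta^2$ whenever $f_{ij}\ne0$, so
$\sum a_{ij}^2\le\delta^2/4$.

Let $\zeta$ be the vector of all variables. Let $\Lambda(\zeta)$ be the
injective affine map with the following groups of coordinates.
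\begin{itemize}
\item[(a)] For each variable $\xi$ with range $r$ and weight $w$:
\[
 w\xi,\qquad w(r-\xi),\qquad w(\xi+c_\xi^+),\qquad w(r-\xi+c_\xi^-),
\]
where the offsets $c_\xi^\pm\ge0$ are chosen below.
\item[(b)] For $j\notin B$ and $1\le i\le D$:
\[
 w_i(g^j_{i-1}-g^j_i),\qquad w_i(2^{1-i}-g^j_{i-1}-g^j_i),\qquad 2w_ig^j_i .
\]
\item[(c)] For $i<j$ with $a_{ij}>0$: the two coordinates
$a_{ij}\bigl(2\pm(v_i+s_{ij}v_j)\bigr)$.
\end{itemize}
Each group has constant sum. Moreover, $\Lambda(\zeta)\ge0$ if and only
if every $g^j$ is a chain and $u_j\in[0,1]$ for $j\in B$.

The squares in groups (a) and (b) produce no mixed monomials. Those in
(c) sum to $8a_{ij}^2+2a_{ij}^2(v_i^2+v_j^2)+4a_{ij}^2s_{ij}v_iv_j$. The
offsets add $2w^2(c_\xi^+-c_\xi^-)$ to the coefficient of $\xi$ in
$\norm{\Lambda(\zeta)}_2^2$ and otherwise change only the constant term.
They can therefore be chosen, with $c_\xi^+c_\xi^-=0$, so that
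\begin{equation}\label{Eq_valley}
 \norm{\Lambda(\zeta)}_2^2=\mathrm{const}+\kappa\widetilde F(u)
 -\sum_{j\notin B}\sum_{i=0}^D\beta_{ji}\bigl(H_i(g^j)-(g_i^j)^2\bigr).
\end{equation}
Here $\widetilde F$ differs from $F$ in two ways. Each mixed coefficient
changes by at most $\delta^2$, and each $u_j^2$ with $j\in B$ receives a
coefficient in $[0,5\delta^2]$. Thus $\widetilde F-F$ and its partial
derivatives are bounded by $\eps/10$ on $[0,1]^N$. Comparing the
coefficients of the squares gives $|\beta_{j0}-4-2w_1^2|\le\delta^2$ and
$0<\beta_{ji}\le12w_i^2$ for $i\ge1$. Hence
\begin{equation}\label{Eq_beta}
 3\le\beta_{j0}\le5,\qquad \sum_{i\ge1}\beta_{ji}<1 .
\end{equation}

The required correction to the coefficient of $g_i^j$ is $O(2^{-i})$, so
its offsets are $O(2^{-i}w_i^{-2})=O((8/9)^i)$. For $j\in B$, the
correction to the coefficient of $v_j$ is $O(\delta^2)$. All offsets are
therefore bounded by an absolute constant. Since
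$\sum_iw_i\le2$ and $4\sum a_{ij}\le N$, the sum $\mu$ of the coordinates
of $\Lambda$ satisfies $1\le\mu\le C_0N$. Let $Y$ be the image of
$\Lambda/\mu$. Let $U$ read $u_j$ from the first coordinate in group (a)
of $v_j$. This gives (i). Let $y^0$ correspond to $u=u^0$ with all chains
tight.

\emph{Proof of (ii).}
By Lemma~\ref{Lem_chain}, \eqref{Eq_h} and \eqref{Eq_beta}, the double
sum in \eqref{Eq_valley} is nonnegative on $P$ and is at most
$6N4^{-D}\le\kappa\eps/2$ at $y^0$. Hence
$\widetilde F(Uy)\ge\widetilde F(u^0)-\eps/2$, which implies (ii).

\emph{Proof of (iii).}
Suppose that some chain $g^j$ is not tight at a stationary point, and let
$i$ be the largest index with $g^j_i<\tau_i(g^j_{i-1})$. Apply the motion
in Lemma~\ref{Lem_chain}. For $l\ge i$, the variable $g^j_l$ moves at
speed at most one, so $H_l(g^j)-(g^j_l)^2$ changes at rate at most
$2^{-D}$ by \eqref{Eq_h}. The right-hand side of \eqref{Eq_valley} thus
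increases at rate at least
$2^{-D}(\beta_{j0}-\sum_{l\ge1}\beta_{jl})>0$, a contradiction. So all
chains are tight.

Now move one $u_j$ at unit speed within $[0,1]$, keeping the chains
tight. The double sum changes at rate at most
$6\cdot2^{-D}\le\kappa\eps/2$. Hence $u$ is $\eps/2$-stationary for
$\widetilde F$ and $\eps$-stationary for $F$. For $j\in B$, the variable
$u_j$ can be varied alone in $[0,1]$, and the squared norm is strictly
convex along this segment. At a local maximizer, $u_j$ is therefore an
endpoint.

\emph{Proof of (iv).}
Let $\nu=\nu(\Lambda(\zeta))$. Project each $v_j$ onto $[0,r_j]$. Then,
successively, project $g_i^j$ onto $[0,\tau_i(\bar g^j_{i-1})]$, where
bars denote the new values. Groups (a) and (b) show that $v_j$ moves by
at most $\nu$ divided by its weight, and that
\[
 |\bar g_i^j-g_i^j|\le|\bar g_{i-1}^j-g_{i-1}^j|+\nu/w_i .
\]
Since the $w_i$ decrease, a variable of weight $w$ moves by at most
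$(D+1)\nu/w$. Since also $a_{ij}\le\delta$, every coordinate of $\Lambda$
changes by at most $2(D+1)\nu\le q\nu$.

\emph{Proof of (v).}
The vanishing of a coordinate of $\Lambda$ is an equation $\xi=c$ or
$\xi\pm\xi'=c$ with $c=O(1)$. At a basic point these equations determine
$\zeta$. Regard the two-variable equations as edges of a graph on the
variables. Each component must contain a one-variable equation, or a
cycle whose equations express some $2\xi$ as a signed sum of constants.
Following paths from that variable shows that all variables are $O(q)$.
Hence $\norm y_1=O(q^2)$.
\end{proof}

\subsection{Transfer to the Ratio Model}

Fix $\theta\in(0,1)$, for instance $\theta=0.999$. The hard instances
will satisfy the standard assumptions of both the recovery theory and the
convergence theory.

\begin{definition}\label{Def_regular}
An instance $(A,b,x^0)$ with $Ax^0=b\ne0$ is \emph{regular} if:
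\begin{itemize}
\item[(i)] $(1-sn^{-\theta})\norm z_2^2\le\norm{Az}_2^2\le\norm z_2^2$ for
every $s\ge1$ and every $s$-sparse $z$;
\item[(ii)] $\Phi(d)>\max\{2,n^{\theta/2}\}$ for every nonzero $d\in\ker(A)$;
\item[(iii)] $\Phi(x^0)\le2$, and $\norm x_1\le3$ for all $x\in\Lev$.
\end{itemize}
\end{definition}

A regular instance satisfies \eqref{Eq_bounded} and has a global
minimizer. By (ii) and \cite[Theorem 4.10]{LL}, its matrix provides
uniform global exact recovery of every order $s<n^\theta/4$.

\begin{theorem}\label{Th_embed}
Let $F,B,\eps,u^0$ be as in Proposition~\ref{Prop_polytope}. In
polynomial time one can construct a regular instance and a
polynomial-time computable map $u:\R^n\to[0,1]^N$ with $u(x^0)=u^0$ such
that:
\begin{itemize}
\item[(i)] $\sum_{j\notin B}|u_j(x)-u_j(x')|\le C_0N\norm{x-x'}_1$ for all
$x,x'\in\R^n$.
\item[(ii)] $F(u(x))\ge F(u^0)-\eps$ for all $x\in\Lev$.
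\item[(iii)] If $x$ is a critical point in $\Lev$, or any local minimizer
of \eqref{Eq_ratio}, then $\norm x_1=2$ and $u(x)$ is $\eps$-stationary
for $F$. In the second case, $u_j(x)\in\{0,1\}$ for $j\in B$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $R$ be the least integer exceeding $L^3$ and $(4q)^{1/(1-\theta)}$,
and put $n=1+Rq$. Then $R\ge2n^\theta$. Define
\[
 x(y)=(1,y/R,\ldots,y/R)\in\R^n,\qquad \Delta=\{x(y):y\in Y\},\qquad x^0=x(y^0).
\]
Gram--Schmidt orthogonalization and rational rescaling give a matrix $A$
whose kernel is the direction space of $\Delta$ and whose rows are
orthogonal with squared norms in $[1-1/R,1]$. Put $b=Ax^0$, which is
nonzero because $0\notin\Delta$. Then
\begin{equation}\label{Eq_lift}
 \Phi(x(y))=\frac{1+\norm y_1}{(1+\norm y_2^2/R)^{1/2}},
 \qquad \norm y_1=1+2\nu(y)\qquad(y\in Y).
\end{equation}

Every nonzero $d\in\ker(A)$ has the form $(0,d',\ldots,d')$. Hence
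$\Phi(d)\ge\sqrt R$ and $\norm d_\infty^2\le\norm d_2^2/R$. The
projection of an $s$-sparse vector $z$ onto $\ker(A)$ therefore has
squared norm at most $(s/R)\norm z_2^2$, and so
$\norm{Az}_2^2\ge(1-2s/R)\norm z_2^2$. By \eqref{Eq_lift},
$\Phi(x^0)\le2$. If $\Phi(x(y))\le2$, then
$1+\norm y_1\le2+2\norm y_1/\sqrt R$, which gives $\norm y_1\le2$. The
instance is thus regular.

Let $x=x(y)$ belong to $\Lev$ or be a local minimizer. Then
$\norm y_1\le L$, by the last estimate or by Lemma~\ref{Lem_known}(iii)
and Proposition~\ref{Prop_polytope}(v). Put $\nu=\nu(y)$ and
$\bar x=x(\bar y)$, with $\bar y$ from
Proposition~\ref{Prop_polytope}(iv). Then $\ip y{y-\bar y}\le L^2\nu$,
and hence $\norm y_2^2\le\norm{\bar y}_2^2+2L^2\nu$. By \eqref{Eq_lift},
\begin{equation}\label{Eq_retract}
 \frac{\Phi(x)^2}{\Phi(\bar x)^2}\ge\frac{(1+\nu)^2}{1+2L^2\nu/R}\ge1 .
\end{equation}
Convexity of the $\ell_1$ norm and \eqref{Eq_derivative}, with
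$\gamma\le1+L$, also give
\[
 \norm x_2\,\Phi'(x;\bar x-x)\le-2\nu+(1+L)L^2\nu/R .
\]
This is negative if $\nu>0$. Consequently, $y\in P$ whenever such a point
$x$ is critical.

On $P$, the ratio is a function of $\norm y_2^2$ with negative
derivative. A critical point in $\Lev$ thus gives a stationary point of
the squared norm on $P$, and a local minimizer gives a local maximizer.
For $x\in\Lev$, inequality \eqref{Eq_retract} gives
$\norm{\bar y}_2\ge\norm{y^0}_2$. For arbitrary $x\in\R^n$, let $y$ be the
sum of its $R$ blocks, and let $u(x)$ be the projection of $Uy$ onto
$[0,1]^N$. All assertions now follow from
Proposition~\ref{Prop_polytope}.
\end{proof}

The Lipschitz bound in (i) allows an error-correcting code to be stored
in the solutions. Fix a family of binary codes with polynomial-time
encoding and with polynomial-time decoding from a constant fraction
$\rho\in(0,1/2)$ of errors \cite{Spi}. Set $c_0:=\rho/(8C_0)$. A point
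$\hat x\in\R^n$ is said to be \emph{close to} $x$ if
\[
 \norm{\hat x-x}_1\le c_0\norm x_1 .
\]

\begin{corollary}\label{Cor_decode}
Let $F,B,\eps,u^0$ be as above, and let $\ell_1,\ldots,\ell_r$ be affine
functions on $\R^N$. In polynomial time one can construct a regular
instance and a map $u$ satisfying Theorem~\ref{Th_embed}(ii) and (iii),
with the following further property. Let $x$ be as in (iii), and suppose
that $|\ell_t(u(x))|\ge1/2$ for all $t\le r$. Then, from any point close
to $x$, one can compute in polynomial time a list that contains the sign
vector of $(\ell_t(u(x)))_{t\le r}$.
\end{corollary}
\begin{proof}
Consider a Boolean circuit with gates $e_1,\ldots,e_T$. The first $r$
gates record whether $\ell_t>0$. The next ones are NAND gates that encode
these $r$ bits. The last ones form copies of the codeword, and they
number at least $(N+T)/2$. Gate $t>r$ tests the positivity of a form
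$\ell_t$ in earlier gates, namely $3/2-e_i-e_j$ or $e_i-1/2$. Let
$\Gamma\ge1$ bound the sum of the absolute values of all coefficients of
$\ell_1,\ldots,\ell_T$, and put
\[
 \eta=\frac{\eps}{8\Gamma},\qquad \eps'=\frac{\eta^T}4,\qquad
 F'(u,e)=F(u)+\sum_{t=1}^T\eta^te_t\ell_t .
\]
The set $B$ remains independent. Apply Theorem~\ref{Th_embed} to $F'$,
$B$, $\eps'$ and $(u^0,0)$. The added sum and its derivatives in $u$ are
bounded by $\eps/8$, so (ii) and (iii) hold for $F$ and $\eps$.

Moreover, $|\partial F'/\partial e_t-\eta^t\ell_t|\le\eta^t/8$. By
induction on $t$, $\eps'$-stationarity forces each $e_t$ to equal the
Boolean value of its gate. Let $\hat x$ be close to $x$. By
Theorem~\ref{Th_embed}(i), the gate values read from $\hat x$ have total
error at most $2c_0C_0(N+T)=\rho(N+T)/4$. After rounding, at most
$\rho(N+T)/2$ of them are wrong, so some copy of the codeword has at most
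a fraction $\rho$ of errors. Decoding every copy gives the list.
\end{proof}

\section{Complexity of Local Minimizers}\label{Sec_local}

To obtain problems that always have a solution, a violation of
\eqref{Eq_bounded} is accepted as an answer. This answer is not available
on regular instances.

\begin{definition}
Let $(A,b,x^0)$ satisfy $Ax^0=b\ne0$. The problem \textsc{Local-Ratio}
asks for a local minimizer of \eqref{Eq_ratio}. The problem
\textsc{Critical-Ratio} asks for a critical point in $\Lev$. Both also
accept a nonzero $d\in\ker(A)$ with $\Phi(d)\le\Phi(x^0)$.
\end{definition}

\subsection{Computing a Local Minimizer}

\begin{proposition}\label{Prop_member}
\textsc{Local-Ratio} and \textsc{Critical-Ratio} belong to PLS.
\end{proposition}
\begin{proof}
Let $V=\{z:Az\in\R b\}$ and $Q=\{z\in V:\norm z_1\le1\}$. The vertices of
$Q$ have polynomial encoding length and unit $\ell_1$ norm. Given
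$z\in Q$, linear programming finds a vertex $z'\ne z$ with
$\ip z{z'-z}\ge0$ whenever one exists. It suffices to examine the
lexicographically first and last maximizers of $\ip z\cdot$ on $Q$. For
such a vertex,
\begin{equation}\label{Eq_gain}
 \norm{z'}_2^2\ge\norm z_2^2+\norm{z'-z}_2^2 .
\end{equation}
Starting from $x^0/\norm{x^0}_1$, this step defines a polynomial local
search on the vertices with $\Phi(z)\le\Phi(x^0)$.

At a terminal vertex $z$, the linear function $\ip z\cdot$ has $z$ as its
unique maximizer on $Q$. Hence $\ip z{z'-z}\le-\alpha\norm{z'-z}_2$ on
$Q$ for some $\alpha>0$, and $z$ is a local maximizer of the norm on $Q$.
By scale invariance it is a local minimizer of $\Phi$ on
$V\setminus\{0\}$. If $Az=tb$ with $t\ne0$, then $z/t\in\Lev$ is a local
minimizer of \eqref{Eq_ratio}, and hence a critical point. If $Az=0$,
then $d=z$ is an accepted answer.
\end{proof}

Hardness is derived from \textsc{Local-Max-Cut}, which is PLS-complete
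\cite{SY}. Its input is the weighted adjacency matrix $W$ of a graph with
positive integer edge weights. The task is to find a sign vector $z$ with
$z_i(Wz)_i\le0$ for all $i$. The natural quadratic relaxation has
fractional saddle points, and the kinks of the valley could turn these
into local minimizers of $\Phi$. The next lemma removes them by attaching
one binary variable to each edge.

\begin{lemma}\label{Lem_cut}
Given $W$, one can construct in polynomial time a quadratic polynomial
$F(z,\sigma,\omega)$ on a product of intervals $[-1,1]$ and a number
$\eps>0$ with the following properties. The variables $\sigma$ form an
independent set. At every $\eps$-stationary point at which $\sigma$ is a
sign vector, $z$ solves \textsc{Local-Max-Cut}.
\end{lemma}
\begin{proof}
Number the edges $1,\ldots,p$. For an edge $e=\{i,j\}$, let $d_e$ be the
difference of the $i$th and $j$th unit vectors. Put $M=-W$, so that
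$\ip{d_e}{Md_e}=2W_{ij}\ge2$. Let
$f(z)=\frac12\ip z{Mz}+\frac12\sum_iz_i$. The number
$\Gamma=4\max_{ij}W_{ij}$ bounds all $|\ip{d_e}{Md_l}|$ and
$\norm{Md_l}_\infty$. Set $\eta=1/(10\Gamma)$ and $\eps=\eta^{2p}/8$, so
that $\Gamma\sum_{l>e}\eta^l\le\eta^e/8$ for all $e\ge0$. Define
\[
 F=f(z)+\sum_{e=1}^p\eta^e\sigma_e
 \Bigl\langle d_e,\ \nabla f(z)+\sum_{l<e}\eta^l\omega_lMd_l\Bigr\rangle
 +\sum_{e=1}^p\eta^{2e}\sigma_e\omega_e .
\]
No monomial contains two of the variables $\sigma$. Consider an
$\eps$-stationary point with $\sigma\in\{-1,1\}^p$. Since
$|\partial F/\partial\omega_e-\eta^{2e}\sigma_e|\le\eta^{2e}/8$,
stationarity gives $\omega=\sigma$. Write
\[
 G:=\nabla_zF=\nabla f(z)+\sum_l\eta^l\sigma_lMd_l .
\]
Suppose that $|z_i|<1$ and $|z_j|<1$ for an edge $e=\{i,j\}$. Then
$|\ip{d_e}G|\le2\eps$, and
\[
\begin{aligned}
 \sigma_e\frac{\partial F}{\partial\sigma_e}
 &=\eta^e\sigma_e\Bigl\langle d_e,\ G-\sum_{l\ge e}\eta^l\sigma_lMd_l\Bigr\rangle+\eta^{2e}\\
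 &\le2\eps-2\eta^{2e}+\tfrac18\eta^{2e}+\eta^{2e}<-\eps .
\end{aligned}
\]
This contradicts stationarity in $\sigma_e$. Thus no two fractional
coordinates of $z$ are adjacent.

If all neighbors of $i$ have values $\pm1$, then
$\partial_if(z)\in\frac12+\mathbb Z$. Since
$|G_i-\partial_if(z)|\le1/8$, stationarity forces $z_i$ to be the sign of
$\partial_if(z)$. Hence there is no fractional coordinate at all, and
$z_i((Mz)_i+\frac12)>0$ for every $i$. Integrality gives $z_i(Mz)_i\ge0$.
\end{proof}

\begin{theorem}\label{Th_local}
\textsc{Local-Ratio} is PLS-complete. Even on regular instances, it is
PLS-hard to find a point that is close to some local minimizer of
\eqref{Eq_ratio}.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{Prop_member}. Rescale the variables in
Lemma~\ref{Lem_cut} to $[0,1]$. This doubles all partial derivatives, so
the lemma remains valid with the same $\eps$. Apply
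Corollary~\ref{Cor_decode} with $B$ the set of variables $\sigma$, with
any $u^0$, and with the coordinates $z_i$ as the forms $\ell_t$. For
every local minimizer $x$, the vector $z$ in $u(x)$ is a sign vector that
solves \textsc{Local-Max-Cut}. Any point close to $x$ yields a list
containing this vector, and each member of the list can be checked.
\end{proof}

The same construction applies to concave quadratic programming.

\begin{corollary}\label{Cor_concave}
Finding a local minimizer of a strictly concave quadratic function over a
nonempty polytope is PLS-complete. This holds already for the function
$-\norm y_2^2$.
\end{corollary}
\begin{proof}
Hardness follows from Proposition~\ref{Prop_polytope}(iii) and
Lemma~\ref{Lem_cut}. The vertex search in Proposition~\ref{Prop_member},
with the negative gradient at $z$ as the linear objective, gives
membership.
\end{proof}

\begin{remark}
For a regular instance whose data come from a sufficiently sparse signal,
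basis pursuit returns that signal, which is then the global minimizer of
\eqref{Eq_ratio}. Hard data must therefore lie outside this range. Here
each local minimizer consists of one large entry and a tail of equal
$\ell_1$ mass, and the difficulty lies in the tail. In the Euclidean
norm, Theorem~\ref{Th_local} gives hardness at relative error
$c_0/\sqrt n$.
\end{remark}

\subsection{Existence of a Local Minimizer}

If \eqref{Eq_bounded} fails, descent can escape to infinity. By
\eqref{Eq_derivative}, whether a given ray descends depends on the global
quantity $\gamma$. A local test can therefore enforce a global threshold.

\begin{theorem}\label{Th_exist}
Deciding whether \eqref{Eq_ratio} has a local minimizer is NP-complete,
even if the entries of $A$ lie in $\{0,\pm1\}$ and those of $b$ are
polynomially bounded integers. In particular, unless
$\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a local
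minimizer whenever one exists.
\end{theorem}
\begin{proof}
Membership in NP follows from Lemma~\ref{Lem_known}(ii) and (iii). For
hardness, consider the NP-complete question whether a simple graph on $k$
vertices has a cut with at least $c$ edges, where $1\le c\le k^2$
\cite{GJS}. Put $J=4k^4$ and $K=6J+6c+15$. For $u\in\R^k$, let $y(u)$
have the following entries: $u_i$ and $1-u_i$ for each vertex;
$1\pm(u_i-u_j)$ for each edge; $J$ entries equal to $2$; and as many
entries equal to $1$ as make the total $2K+7$. Then
\[
 \norm{y(u)}_1=2K+7+2\nu(y(u)),\qquad
 \norm{y(u)}_2^2=2K+7+2J+2Q(u),
\]
where $Q(u)=\sum_i(u_i^2-u_i)+\sum_{\{i,j\}}(u_i-u_j)^2$ and the second
sum runs over the edges. For binary $u$, the value $Q(u)$ is the size of
the cut. Let
\[
 \Delta=\{(t,\,t,\,K+t,\,y(u)):t\in\R,\ u\in\R^k\}.
\]
This space is described by equations of the required form. At $t=0$,
direct substitution gives
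\begin{equation}\label{Eq_threshold}
 3\norm x_2^2-K\norm x_1=6\bigl(Q(u)-c+1\bigr)-2K\nu(y(u)).
\end{equation}

Let $x$ be a local minimizer. Since $x$ is basic, $t\in\{0,-K\}$, and $u$
is determined by equations $u_i=0$, $u_i=1$ and $u_i-u_j=\pm1$. Hence $u$
is integral, $\norm u_\infty\le k$, and $Q(u)\le J$. Put $d=(1,1,1,0)$. If
$t=-K$, then $\norm x_1\ge4K$ and $\norm x_2^2\le5K^2/2$. Formula
\eqref{Eq_derivative} in the direction $-d$ then gives $3-2K\gamma<0$,
which is impossible. So $t=0$, and the direction $d$ gives
$3-K\gamma>0$. Thus \eqref{Eq_threshold} is positive. Since $6Q(u)<K$ and
$\nu(y(u))$ is an integer, it follows that $\nu(y(u))=0$ and $Q(u)\ge c$.
Hence $u$ is binary and defines a cut with at least $c$ edges.

Conversely, let $u$ define such a cut, and let $t=0$. By
\eqref{Eq_threshold}, $0<K\gamma<3$. Also $\partial_iQ(u)=(2u_i-1)m_i$
with $1\le m_i\le2k$. For a direction $(\dot t,\dot u)$, put
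$\xi_i=(2u_i-1)\dot u_i$. The derivative of $\nu(y(u))$ is at least
$\sum_i(\xi_i)_+$, so \eqref{Eq_derivative} is at least
\[
 2|\dot t|+(1-K\gamma)\dot t+\sum_i\bigl(2(\xi_i)_+-\gamma m_i\xi_i\bigr).
\]
This is positive for every nonzero direction, because $|1-K\gamma|<2$ and
$0<\gamma m_i<2$. By Lemma~\ref{Lem_known}(ii), $x$ is a local minimizer.
\end{proof}

\section{Complexity of Critical Points}\label{Sec_critical}

Lemma~\ref{Lem_cut} needs binary variables, which criticality does not
provide. This section uses instead the bound on the objective value in
Theorem~\ref{Th_embed}(ii). Throughout, $B=\emptyset$.

\subsection{Computing a Critical Point}

A \emph{smooth circuit} with input $a\in[0,1]^2$ is given by affine
functions $\ell_0,\ldots,\ell_T$. Its gate values and its output are
\[
 z_k(a)=\bigl(\ell_k(a,z_1(a),\ldots,z_{k-1}(a))\bigr)_+^2\quad(1\le k\le T),
 \qquad G(a)=\ell_0(a,z(a)).
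\]
It is required that $|\ell_k|\le1/2$ for $k\ge1$ in every evaluation. By
homogeneity of the gates, this can be arranged whenever a bound of
polynomial encoding length on all intermediate values is known. The
function $G$ is continuously differentiable. Squares and products are
available, since $t^2=t_+^2+(-t)_+^2$. The next lemma simulates the
values and the gradient of a smooth circuit by a quadratic program.

\begin{lemma}\label{Lem_circuit}
Given a smooth circuit, $a^0\in[0,1]^2$ and $\eps\in(0,1)$, one can
construct in polynomial time a quadratic polynomial $F$ on $[0,1]^N$, a
point $u^0$ with $(u^0_1,u^0_2)=a^0$, a number $\eps'\in(0,1)$, and affine
functions $Z_1,\ldots,Z_T$ with the following property. Whenever
$u\in[0,1]^N$ and $F(u)\ge F(u^0)-\eps'$, there is $a\in[0,1]^2$ with
\[
 \norm{a-(u_1,u_2)}_\infty\le\eps,\qquad
 \max_k|Z_k(u)-z_k(a)|\le\eps,\qquad G(a)\ge G(a^0)-\eps .
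\]
If $u$ is also $\eps'$-stationary for $F$, then $a$ can be chosen
$\eps$-stationary for $G$.
\end{lemma}
\begin{proof}
On $[-1,1]$, the function $t_+^2$ and its derivative are $2$-Lipschitz.
The function $h(t_+)$ is $2$-Lipschitz and differs from $t_+^2$ by at
most $2^{-D}$ in value and in slope. Induction over the gates therefore
gives a number $\Gamma\ge1$, computable in polynomial time and
independent of $D$, such that $|\ell_0|\le\Gamma$ on the unit cube and
the following hold while the gate arguments stay in $[-1,1]$.
\begin{itemize}
\item Errors of at most $\eta$ at the gates change every $z_k$ and
$\ell_k$ by at most $\Gamma\eta$.
\item If one input or gate value moves at unit speed and the later gates
compute $h(t_+)$, then every $\ell_k$ moves at speed at most $\Gamma$.
\item If all gates compute $h(t_+)$, then the one-sided partial
derivatives of the output differ from those of $G$ by at most
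$\Gamma2^{-D}$.
\end{itemize}
Put $K=12\Gamma^2/\eps$, and take the least $D$ with
$KT\Gamma2^{-D}\le\eps/8$.

\emph{Step 1: a quadratic program over a polytope.}
The variables are $a\in[0,1]^2$ and two chains $g^{k,\pm}$ for each gate.
Put
\[
 Z_k^\pm=H_0(g^{k,\pm}),\qquad Z_k=Z_k^+,\qquad
 \lambda_k=\ell_k(a,Z_1,\ldots,Z_{k-1}),
\]
and impose the linear constraints $g_0^{k,\pm}\ge\pm\lambda_k$. They
imply $|\lambda_k|\le1$. By Lemma~\ref{Lem_chain},
$1\ge Z_k^\pm\ge h((\pm\lambda_k)_+)$. Equality on the right holds only
for the tight chain that starts at $(\pm\lambda_k)_+$. Call gate $k$
\emph{exact} if it holds for both signs. Define
\[
 s_k=Z_k^++Z_k^--\lambda_k^2,\qquad F_1=\ell_0(a,Z)-K\sum_ks_k .
\]
Then $0\le Z_k-(\lambda_k)_+^2\le s_k$, and
$s_k=h(|\lambda_k|)-\lambda_k^2$ for an exact gate. The point $\zeta^0$
with input $a^0$ and all gates exact is feasible by the first property of
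$\Gamma$, applied gate by gate. It satisfies
$F_1(\zeta^0)\ge G(a^0)-\eps/4$.

Let $\zeta$ be feasible with $F_1(\zeta)\ge F_1(\zeta^0)-\eps/4$. Then
$s_k\le3\Gamma/K$ for all $k$. Since $3\Gamma^2/K=\eps/4$, it follows that
\begin{equation}\label{Eq_simulate}
 |Z_k-z_k(a)|\le\eps/4,\qquad|\lambda_k|\le3/4,\qquad
 G(a)\ge F_1(\zeta)-\eps/4\ge G(a^0)-\eps .
\end{equation}
Suppose that $\zeta$ is also stationary, and that $k$ is the last gate
that is not exact. Move an offending chain of this gate along the segment
to its exact position, so that its value $H_0$ decreases at unit speed,
and keep the later gates exact. This piecewise linear motion is feasible
for small times by \eqref{Eq_simulate}. By \eqref{Eq_h}, $F_1$ increases
at rate at least $K-\Gamma-KT\Gamma2^{-D}>0$, a contradiction. So all
gates are exact. Now move one input at unit speed, keeping the gates
exact. The rates of change of $F_1$ and $G$ differ by at most
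$\Gamma2^{-D}+KT\Gamma2^{-D}\le\eps$. Thus $a$ is $\eps$-stationary for $G$.

\emph{Step 2: passage to a box.}
After adding scaled slack variables, the polytope takes the form
$\mathcal P=\{u\in[0,1]^N:Eu=f\}$, with $a=(u_1,u_2)$. Let $u^0$
correspond to $\zeta^0$, and put $F=F_1-K_1\norm{Eu-f}_2^2$. If
$F(u)\ge F(u^0)-1$, then
$\norm{Eu-f}_2^2\le(1+\operatorname{osc}F_1)/K_1$, where
$\operatorname{osc}$ denotes the oscillation over the cube.

The following standard fact is used \cite[Chapter 10]{Sch}. There is a
polynomial $p$ such that, if a point violates each constraint of a linear
system of encoding length $l$ by at most $\eta\le2^{-p(l)}$, then the
system has a solution within distance $2^{p(l)}\eta$ of that point. In
particular, $u$ is near a point $u'\in\mathcal P$. If $u$ is
$\eps'$-stationary, apply the fact instead to the following system in
$(u',\pi)$:
\[
\begin{gathered}
 u'\in\mathcal P,\qquad u'_j=u_j\ \text{ if }u_j\in\{0,1\},\\
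 (\nabla F_1(u')-E^\top\pi)_j\le0\ \text{ if }u_j<1,\qquad
 (\nabla F_1(u')-E^\top\pi)_j\ge0\ \text{ if }u_j>0 .
\end{gathered}
\]
Its encoding length is polynomial and does not depend on $K_1$ or
$\eps'$. The point $(u,2K_1(Eu-f))$ violates it by at most
$\max\{\eps',\norm{Eu-f}_2\}$. For each of its solutions, $u'$ is
stationary for $F_1$ on $\mathcal P$.

Hence $K_1$ and $\eps'\le\eps/8$ can be chosen, with polynomial encoding
length, so that in both cases the passage from $u$ to $u'$ changes $F_1$,
each $Z_k$ and each coordinate by at most $\eps/8$. Then
$F_1(u')\ge F(u)-\eps/8\ge F_1(u^0)-\eps/4$, and Step~1 applies to $u'$.
\end{proof}

Smooth circuits can read the integer part of their input. Define
\[
 S(t)=8\bigl[(t-\tfrac14)_+^2-2(t-\tfrac12)_+^2+(t-\tfrac34)_+^2\bigr],
 \qquad\varphi(t)=S(t+1)-S(t).
\]
The function $S$ equals $0$ for $t\le1/4$ and $1$ for $t\ge3/4$, and
$0\le S'\le4$. The bump $\varphi$ is even, equals $1$ on $[-1/4,1/4]$,
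and vanishes outside $(-3/4,3/4)$. Put
$\Pi(t)=\sum_{i\text{ odd}}\varphi(t-i)$.

\begin{lemma}\label{Lem_digits}
On $[0,2^r]$, the function $\Pi$ and certain functions
$\pi_1,\ldots,\pi_{r-1}$ with values in $[0,1]$ can be computed with
$O(r)$ gates and intermediate values $2^{O(r)}$. If $|t-i|\le7/8$ for an
odd integer $i$, then the values $\pi_l(t)$ are binary, and $i$ can be
computed from them in polynomial time.
\end{lemma}
\begin{proof}
The function $\psi(t)=-t+4[(t+\frac18)_+^2-(t-\frac18)_+^2]$ equals $|t|$
for $|t|\ge1/8$ and lies in $[0,1/8]$ otherwise. Put $t_0=t$ and, for
$1\le l<r$,
\[
 t_l=\psi(t_{l-1}-2^{r-l})\in[0,2^{r-l}],\qquad
 \pi_l(t)=S\bigl(\tfrac12+2(t_{l-1}-2^{r-l})\bigr).
\]
Suppose that $|t-i|\le7/8$ with $i$ odd. Since all centers $2^{r-l}$ are
even, every fold is an exact absolute value, $\pi_l$ records its side,
and $|t_{r-1}-1|=|t-i|$. Undoing the folds recovers $i$. Otherwise $t$ is
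within $1/8$ of an even integer, and so is every $t_l$. In both cases
$\Pi(t)=\varphi(t_{r-1}-1)$.
\end{proof}

\begin{theorem}\label{Th_critical}
\textsc{Critical-Ratio} is PLS-complete. Even on regular instances, it is
PLS-hard to find a point that is close to some critical point in $\Lev$.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{Prop_member}. Hardness is derived from the
following form of the PLS-complete problem \textsc{Iter} \cite{FGHS1}. A
Boolean circuit computes a map $C$ of $\{1,\ldots,2^k\}$ into itself.
Call $v$ \emph{active} if $C(v)>v$. Given that $1$ is active, the task is
to find an active $v$ for which $C(v)$ is inactive.

\emph{A planar set.}
Let $\Omega\subset\mathbb Z^2$ be the union, over all active $v$, of the
column $\{(4v,j):1\le j\le2v\}$ and the row
\[
 \{(i,2v):4v<i<4C(v)\}\setminus\{(4w+1,2v):w>v\text{ active}\}.
\]
Membership in $\Omega$ is decidable in polynomial time. A
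\emph{horizontal drop} is a point of $\Omega$ together with its right
neighbor, when that neighbor is not in $\Omega$. A \emph{vertical drop}
is defined in the same way with the upper neighbor. Suppose that a block
$\{i,i+1\}\times\{j,j+1\}$ contains a drop of each kind.

Assume first that $i=4w$ with $w$ active. The points of $\Omega$ with
first coordinate $4w$ or $4w+1$ are those of the column of $w$ and the
single point $(4w+1,2w)$. A vertical drop then forces $j=2w$, but that
block has no horizontal drop. So $i$ is not of this form. The horizontal
drop therefore starts in the row of an active $v$ and does not end at a
deleted point. It follows that $i+1=4C(v)$ and $(4C(v),2v)\notin\Omega$.
Thus $C(v)$ is inactive, and $v$ is a solution with $2v\in\{j,j+1\}$.

\emph{A smooth circuit.}
Put $M=2^{k+3}$ and, for $t=Ma\in[0,M]^2$, define
\[
 \chi(t)=\sum_{(i,j)\in\Omega}\varphi(t_1-i)\varphi(t_2-j),
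 \qquad G(a)=3M\chi(t)+t_1+t_2 .
\]
Split the sum into four parts, indexed by $o\in\{0,1\}^2$, by requiring
$i+o_1$ and $j+o_2$ to be odd. Each part has at most one nonzero term.
When it has one, it equals $\Pi(t_1+o_1)\Pi(t_2+o_2)$. Whenever this
product is nonzero, Lemma~\ref{Lem_digits} with $r=k+4$ provides bits
that determine $(i,j)$, and a Boolean circuit tests whether
$(i,j)\in\Omega$. Implement each NAND gate with inputs $e,e'$ by
$S(2-e-e')$, whose value always lies in $[0,1]$, and multiply the output
by the product. This shows that $G$ is the output of a smooth circuit of
polynomial size.

Let $a^0=(4,1)/M$, so that $G(a^0)=3M+5$. On the boundary of the square,
$\chi=0$ and $G\le2M$. Hence an $\eps$-stationary point with $\eps<1$ and
$G(a)\ge G(a^0)-\eps$ is interior, and both partial derivatives of $\chi$
are negative there. On a cell $[i,i+1]\times[j,j+1]$, the function $\chi$
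is the bilinear interpolation of the indicator of $\Omega$ in the
variables $S(t_1-i)$ and $S(t_2-j)$. Thus the cell containing $t$ has a
drop of each kind, and $1/4<t_2-j<3/4$. For the resulting solution $v$,
the number $t_2+1$ is within $3/4$ of $2v+1$. So the values
$\pi_l(t_2+1)$ are binary and determine $v$.

\emph{The reduction.}
Each $2\pi_l(t_2+1)-1$ is an affine function of the gate values. Choose
$\eps$, of polynomial encoding length, so that errors $\eps$ in the gate
values change these functions by at most $1/2$. Apply
Lemma~\ref{Lem_circuit}, and substitute $Z_1(u),\ldots,Z_T(u)$ for the
gate values. Then apply Corollary~\ref{Cor_decode} to $F$, $\eps'$, $u^0$
and the resulting forms. Any point close to a critical point in $\Lev$
yields a list containing the bits of a solution, and each member of the
list can be checked.
\end{proof}

\subsection{An Unconditional Bound for Descent Methods}

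The preceding results exclude efficient algorithms only under complexity
assumptions. The next one is purely geometric.

\begin{theorem}\label{Th_path}
For every $k\ge2$, one can construct in time polynomial in $k$ a regular
instance with the following property. Every continuous path in $\Lev$
that starts at $x^0$ and ends close to a critical point in $\Lev$ has
$\ell_1$ length at least $2^k/k^{O(1)}$.
\end{theorem}
\begin{proof}
Put $a^0=(0,1/4)$, $\eps=2^{-k-8}$, and
\[
 \xi(a)=a_2-\tfrac14-\tfrac12\Pi(2^ka_1),\qquad G(a)=a_1-200\,\xi(a)^2 .
\]
Then $G(a^0)=0$. If $G(a)\ge-\eps$, then $|\xi(a)|\le0.08$, and hence
$0<a_2<1$. If $a$ is also $\eps$-stationary, then $|400\xi(a)|\le\eps$.
This gives $\partial_1G(a)\ge1-2^{k+1}\eps>\eps$, and therefore $a_1=1$.

Let $F,u^0,\eps'$ be given by Lemma~\ref{Lem_circuit}. Add $N$ copies of
$u_1$ by setting
\[
 F'(u,e)=F(u)-J\sum_{j=1}^N(e_j-u_1)^2,\qquad J\ge100(1+\operatorname{osc}F).
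\]
Apply Theorem~\ref{Th_embed} to $F'$, $\eps''=\eps'/(N+1)$ and $(u^0,0)$.
Every point of $\Lev$ then satisfies $F(u)\ge F(u^0)-\eps'$ and
$|e_j-u_1|\le0.1$. At a critical point $x\in\Lev$, stationarity in $e_j$
gives $2J|e_j-u_1|\le\eps''$. So $u$ is $\eps'$-stationary for $F$, and
hence $u_1\ge1-\eps$ and $e_j\ge0.89$.

By Theorem~\ref{Th_embed}(i), the values $e_j$ at a point close to $x$
differ from those at $x$ by at most $4c_0C_0N<N/4$ in total. The endpoint
of the path therefore has some $e_j>0.6$, and so it has $u_1>1/2$. Along
the path, $u_1$ thus takes the values $i2^{-k}$ for
$i=0,\ldots,2^{k-1}$ in turn. At such a time, the point $a$ from
Lemma~\ref{Lem_circuit} satisfies $|2^ka_1-i|\le1/4$. Hence $u_2$ is
within $0.1$ of $1/4$ for even $i$ and within $0.1$ of $3/4$ for odd $i$.
The total variation of $u_2$ is at least $2^{k-3}$. By
Theorem~\ref{Th_embed}(i), the path has length at least
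$2^{k-3}/(2C_0N)$.
\end{proof}

The schemes of \cite{WYRL,ZYP} have the form
\begin{equation}\label{Eq_scheme}
 x^{j+1}\in\operatorname*{arg\,min}_{x\in\Delta}\
 \norm x_1-\frac{\Phi(x^j)}{\norm{x^j}_2}\ip{x^j}x
 +\frac{\alpha_j}2\norm{x-x^j}_2^2,\qquad\alpha_j\ge0 .
\end{equation}

\begin{corollary}\label{Cor_scheme}
On the instances of Theorem~\ref{Th_path}, any method that starts at
$x^0$ and whose consecutive iterates are joined by segments in $\Lev$
needs at least $2^k/k^{O(1)}$ iterations to come close to a critical
point in $\Lev$. This includes \eqref{Eq_scheme} for every choice of the
parameters $\alpha_j$ and of the minimizers.
\end{corollary}
\begin{proof}
Each segment has length at most $6$ by Definition~\ref{Def_regular}(iii),
which proves the first assertion. The first two terms in
\eqref{Eq_scheme} form a convex function that vanishes at $x^j$ and is
nonpositive at $x^{j+1}$. It is therefore nonpositive on the segment
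between them. By the Cauchy--Schwarz inequality, $\Phi\le\Phi(x^j)$ on
that segment.
\end{proof}

\begin{remark}
By \eqref{Eq_gain}, the vertex search takes a step of length at most
$\eps$ within $O(\eps^{-2})$ linear programs. A stopping test based on
step length is thus met in polynomial time for inverse polynomial $\eps$,
but Theorem~\ref{Th_path} shows that it need not indicate proximity to a
critical point. The closest earlier lower bound is that of Bach et
al.~\cite{BDHM} for the active-set method in convex quadratic
maximization, which also rests on a polyhedral lift of a parabola.
Theorem~\ref{Th_path} concerns all paths in the sublevel set.
\end{remark}

\section*{Conclusions}

Local minimizers of the ratio model are sharp and easy to recognize, but
they are hard to find. Their existence is NP-complete. When the usual
boundedness condition guarantees existence, finding one is PLS-complete,
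and so is finding a critical point that is no worse than the starting
point. Neither a restricted isometry assumption nor a constant relative
$\ell_1$ tolerance removes the difficulty, and the local convergence
rates of the standard schemes cannot be extended to polynomial global
bounds. In this respect the ratio differs from the $\ell_p^p$ penalties.

These are worst-case results. The regular instances have almost as many
measurements as unknowns, and their entries are specified to exponential
precision. Whether a local minimizer of \eqref{Eq_ratio} can be found in
polynomial time for Gaussian or randomly perturbed matrices is not
settled here.

\end{document}
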